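# Masked Gradients: A Short Proof of Memory-Query Tradeoffs for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menart, Nikolov and Shamir recently gave two lower bounds for minimizing a $1$-Lipschitz convex function over the $d$-dimensional unit ball with $m$ bits of memory. Randomized algorithms need $\tilde\Omega(d^2/\sqrt m)$ first order queries, and deterministic algorithms need $\tilde\Omega(\min\{d^{1.6},d^{8/3}/m^{2/3}\})$. We give a short, self-contained proof of both theorems, and gain a logarithmic factor in the randomized bound. The main new step is to add a random combination of the rows of the barrier matrix to each Nemirovski vector. This leaves the objective unchanged on the kernel of the barrier, but hides the vector from an algorithm that cannot store the matrix.

## 1 Introduction

In first order convex optimization, an algorithm queries values and subgradients of an unknown convex function in order to find a near minimizer. At inverse polynomial accuracy, cutting plane methods do this with $\tilde O(d)$ queries and $\tilde O(d^2)$ bits of memory. Woodworth and Srebro [WS19] asked how many queries are needed when less memory is available.

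Superlinear lower bounds were proved in [MSSV22, BZJ23, CP23]. The strongest bounds we know of are those of Menart, Nikolov and Shamir [MNS26], and these are the subject of this paper.

### 1.1 Contributions

For all $m\in[d\log d,\ d^2/\log d]$ we prove the following.

- Deterministic algorithms need $\Omega(\min\{d^{1.6},d^{8/3}/m^{2/3}\}/\log d)$ queries to reach suboptimality $d^{-6}$ (Theorem 1).
- Randomized algorithms need $\Omega(d^2/\sqrt m)$ queries to reach suboptimality $d^{-7}$ with probability above $1/d$ (Theorem 2).

These statements contain Theorems 1 and 2 of [MNS26], including their logarithmic factors, accuracies, memory ranges and failure probability. We derive both from one proposition. The only results we quote are standard tail bounds and the usual bound on nets of the sphere.

### 1.2 Comparison to Previous Approaches

**Overview of previous lower bounds.** Since [MSSV22], the hard objective has been the maximum of a Nemirovski function [Nem94] and a barrier that forces useful queries close to the kernel of a random matrix. The work [BZJ23] chose the Nemirovski vectors adaptively. The work [CP23] showed that it is hard to find a kernel vector correlated with a given random vector.

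The proofs in [MNS26] go through a marked subspace game, analyzed using posterior sets, their packings and their slice dimension. Their randomized bound adds a version of the wall function of [BJLLS19]. That wall depends on the barrier matrix, so the analysis also needs the conditional law of the matrix, a bound on its least singular value, and a four-case comparison of oracles.

We neither use nor reprove the bound for that game. In fact, we could not confirm Lemma 5 of [MNS26], which limits how much one row query changes the posterior. The rows need not be independent given the memory state. For example, the state could be a rounded kernel vector, XORed with remote binary digits of the first row. Reading that row then reveals the vector. The proofs below establish both theorems without this lemma.

**Our approach.** We write a point as $w=(p,q)$ and let the barrier penalize the residual $r(w)=Ap-d^5q$. In place of a Nemirovski piece $\langle x,p\rangle$ we use

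$$\langle x,p\rangle+\langle y,r(w)\rangle ,$$

where $y$ is a random vector called the *mask*. The two functions agree when $r(w)=0$. However, the gradient now shows only $y$ and $z=x+A^\top y$.

We prove that a player with $m$ bits about $A$ and $d/40$ row queries cannot find *any* direction well correlated with $x$, whether or not it avoids the barrier. As a result, our wall can be independent of $A$, the Nemirovski vectors can be sampled independently, and oracle consistency takes a few lines. We never condition on the memory state, which enters only through a union bound.

We keep several ideas from [MNS26]: summarizing a round by one low-dimensional subspace, using a wall against randomized algorithms, and using two scales of offsets and short descriptions of past pieces against deterministic algorithms.

### 1.3 Additional Related Work

Stronger tradeoffs are known for the harder feasibility problem [Bla24, YB26]. The latter work also splits a hidden object into several levels of precision. Hiding a message behind a random combination of rows is familiar from Regev's cryptosystem [Reg09]. Lemma 2 below is in the spirit of Chang's lemma [Cha02], which confines the large Fourier coefficients of a dense set to few dimensions.

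## 2 Preliminaries

**Memory constrained convex optimization.** A first order oracle for $F$ is a fixed map from points $w$ of the unit ball to $F(w)$ and a subgradient at $w$. An $(m,n)$-algorithm makes at most $n$ queries, and its state fits in $m$ bits at some moment between any two queries. It may use its random seed and the current query number for free. The suboptimality of its output $\hat w$ is $F(\hat w)-\min_{\|w\|\le1}F(w)$.

We regard the output as one more query, and then pad the run with queries at the origin. This costs one extra memory state.

**Notation.** Logarithms are in base $2$, and $d$ exceeds a sufficiently large absolute constant. We make no attempt to optimize constants. Assume $d\log d\le m\le d^2/\log d$, and set

$$c=10^{-6},\quad d'=\lfloor d/2\rfloor,\quad D=\lfloor cd/10\rfloor,\quad T=\lfloor d/40\rfloor,\quad k=\Big\lceil\frac{m}{d\log d}\Big\rceil,\quad K=\frac{2k}{c}.$$

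There are at most $2d^{kd}$ memory states, and $K=o(d)$. Masks come from $\mathcal Y=\{1,\dots,Q\}^{d'}$, where $Q=\lceil d^{1/1000}\rceil$. Thus $|\mathcal Y|\le d^{d/1000}$, and $\|y\|_1\le d^{1.01}$ for every mask. We write $\mathbb E_y$ for the uniform average over $\mathcal Y$, and $\phi_t$ for the density of $N(0,tI_D)$.

We use the following standard facts (see [BLM13, Ver18]).

- An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. In particular, a standard Gaussian vector in dimension at most $D$ has norm above $d$ with probability at most $d^{-d}$.
- $\mathbb P[|N(0,1)|>t]\le2e^{-t^2/2}$ and $\mathbb P[\chi^2_b<b/2]\le e^{-b/16}$.
- If $v$ is a uniform unit vector in $\mathbb R^b$ and $\|p\|\le1$, then $\mathbb P[|\langle v,p\rangle|>t]\le2e^{-bt^2/2}$.
- The unit sphere of $\mathbb R^D$ has a $1/d$-net with at most $(3d)^D$ points.

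**The barrier matrix.** Let $A_0,A_1\in\mathbb R^{d'\times D}$ be independent standard Gaussian matrices, and put

$$A=d^{4.5}A_0+d^2A_1 .$$

The split into a coarse and a fine part is used only in the analysis. Let $a_1,\dots,a_{d'}$ be the rows of $A$. The event $\mathcal E=\{\|A_0\|,\|A_1\|\le\sqrt d\}$ has probability $1-e^{-\Omega(d)}$, and implies $\|A\|\le2d^5$.

Our objectives depend on $D+d'\le d$ coordinates, written $w=(p,q)\in\mathbb R^D\times\mathbb R^{d'}$. Define

$$r(w)=Ap-d^5q,\qquad w_p=(p,\ d^{-5}Ap).$$

Then $r(w_p)=0$. On $\mathcal E$, the map $r$ is $3d^5$-Lipschitz and $\|w_p\|\le3\|p\|$.

## 3 Masked Vector Game

A *row query* $(p,\eta)\in\mathbb R^D\times\mathbb R^{d'}$ returns the least $i$ maximizing $|\langle a_i,p\rangle-\eta_i|$, together with $a_i$. We say that it *reads* row $i$. One row query gives the value and a subgradient of $\|r(w)\|_\infty$.

A *strategy* is a deterministic procedure that receives a mask $y\in\mathcal Y$, makes $T$ adaptive row queries, and outputs a label from a fixed set of size at most $(3d)^D$. It may also receive $A^\top y'$ for up to $T$ fixed *side vectors* $y'$. We take it to be defined on all sequences of answers.

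**Proposition 1.** *Fix a strategy and a symmetric matrix $M\succeq I_D$. Outside an event of probability $d^{-3kd}$, the following holds on $\mathcal E$. The set $\mathcal Y$ has a partition into at most $d^{cd}$ cells, and each cell $Y$ has a subspace $V_Y\subseteq\mathbb R^D$ of dimension less than $K$, such that:*

1. *All masks in $Y$ lead to the same set of rows read and the same label.*
2. *Let $f$ be any centered Gaussian density with covariance $\succeq I_D$, and let $h(z)=\mathbb E_y[\mathbf 1_Y(y)f(z-MA^\top y)]$. For every $z$, every $\xi\perp V_Y$, and every trigonometric polynomial $\psi(\theta)=\sum_j\psi_je^{\mathrm ij\theta}$,*

$$\Big|\sum_j\psi_j\,h(z+j\xi)\Big|\ \le\ \max_{|\theta|\le d^{-1.5}\|\xi\|}|\psi(\theta)|\ +\ d^{-4cd}\sum_j|\psi_j|. \tag{1}$$

Informally, the law of $MA^\top y$ on a cell varies slowly in every direction orthogonal to $V_Y$. We prove the proposition in Section 3.1. First we derive the consequence needed for randomized algorithms. Put $\sigma=4\sqrt{K\log d}=\Theta(\sqrt{m/d})$.

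**Proposition 2 (masked vector game).** *Fix a symmetric $M$ with $I\preceq M\preceq d^2I$. Draw $x\sim N(0,I_D)$ and a uniform mask $y$, independently of each other and of $A_0,A_1$. A deterministic player receives:*

- *a message $B(A)$ that takes at most $2d^{kd}$ values;*
- *the mask $y$ and the vector $z=x+MA^\top y$;*
- *$A^\top y'$ for up to $T$ fixed side vectors $y'$.*

*The player makes $T$ row queries and outputs a unit vector $u$. Then $\mathbb P[|\langle u,x\rangle|>\sigma]\le d^{-5}$.*

*Proof.* Let $\bar u$ be the point nearest to $u$ in a fixed $1/d$-net of size at most $(3d)^D$. For fixed values of $B$ and $z$, the player is a strategy with label $\bar u$. Writing $x=z-MA^\top y$, define

$$J(B,z)=\mathbb E_y\big[\phi_1(x)\,\mathbf 1\{|\langle\bar u,x\rangle|\ge\sigma-1\}\big]\in[0,1].$$

Suppose the conclusion of Proposition 1 holds for this strategy, and fix a cell $Y$. Let $P$ project onto $V_Y+\mathbb R\bar u$, which has dimension at most $K$. Let $f_t$ be the density of $N(0,\,2P+t(I-P))$, and let $h_t$ be the corresponding function $h$. Comparing Gaussian densities and using $e^{-(\sigma-1)^2/4}\le d^{-3K}$ gives

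$$\phi_1(x)\mathbf 1\{|\langle\bar u,x\rangle|\ge\sigma-1\}\le2^{K/2}d^{-3K}f_1(x),\qquad 2^{K/2}f_t\le t^{K/2}\phi_t\quad(t\ge2). \tag{2}$$

Apply (1) to $h_1$ with

$$\psi(\theta)=\frac{(2\sin(\theta/2))^{2d}}{\binom{2d}{d}}=\sum_{|j|\le d}(-1)^j\frac{\binom{2d}{d+j}}{\binom{2d}{d}}\,e^{\mathrm ij\theta}.$$

Here $\psi_0=1$, $|\psi_j|\le1$ and $|\psi(\theta)|\le|\theta|^{2d}$. So for $\xi\perp V_Y$ with $\|\xi\|\le d$,

$$h_1(z)\le\sum_{0<|j|\le d}h_1(z+j\xi)+d^{-d}+(2d+1)d^{-4cd}.$$

Average over $\xi\sim N(0,I-P)$, using $h_1\le1$ when $\|\xi\|>d$. This gives $h_1(z)\le2\sum_{j=1}^dh_{1+j^2}(z)+d^{-3cd}$. Combining this with (2) and summing over the cells, we get

$$J(B,z)\le2d^{-K}\sum_{j=1}^d\mathbb E_y\,\phi_{1+j^2}(z-MA^\top y)+d^{-2cd}. \tag{3}$$

For each $z$, the probability that $\mathcal E$ holds and (3) fails for some value of $B$ is at most $2d^{-2kd}$.

If $\mathcal E$ holds and $\|x\|\le d$, then $\|z\|\le d^9$ and $|\langle u-\bar u,x\rangle|\le1$. The ball $\|z\|\le d^9$ has volume at most $d^{cd}$, and each density in (3) integrates to $1$ in $z$. Therefore

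$$\begin{aligned}\mathbb P[|\langle u,x\rangle|>\sigma]&\le e^{-\Omega(d)}+\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\|z\|\le d^9}J(B(A),z)\,dz\Big]\\&\le e^{-\Omega(d)}+2d^{1-K}+d^{cd}\big(d^{-2cd}+2d^{-2kd}\big)\le d^{-5}.\qquad\square\end{aligned}$$

### 3.1 Proof of Proposition 1

We first construct cells that can be determined while leaving most of $A_1$ unexposed. We then use the unexposed part to bound their Fourier coefficients.

**Proof preliminaries.** Give $\mathbb R^{d'\times D}=\mathbb R^{d'}\otimes\mathbb R^D$ the Frobenius inner product. Fix a nonempty set $S$ of at most $T$ rows. Let $H_S$ be spanned by the side vectors and the basis vectors $e_i$ with $i\in S$. Condition on the projections of $A_0$ and $A_1$ onto $\mathcal L_S=H_S\otimes\mathbb R^D$.

For each $y$ we can now simulate the strategy with every maximum restricted to $S$. The true run reads exactly $S$ if and only if the simulated run reads all of $S$ and no row outside $S$ beats a simulated answer. In that case the two runs coincide.

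The second condition is a list of at most $2Td'\le Td$ inequalities, which we call the *tests* of $y$. Each test compares $\langle\Theta,A\rangle$ with a number $\tau$, where the matrix $\Theta$ is supported on one row. Our conditioning fixes all the tests.

Let $\mathcal L\supseteq\mathcal L_S$ be a subspace. The *candidates given $\mathcal L$* are the matrices $d^{4.5}A_0+d^2A_1'$ such that $\|A_1'\|\le\sqrt d$ and $A_1'-A_1\perp\mathcal L$. A test is *open given $\mathcal L$* if two candidates disagree on it. Enlarging $\mathcal L$ cannot make a test open.

On $\mathcal E$, the matrix $A$ is a candidate, and every candidate is within Frobenius distance $2d^2\sqrt{dD}\le d^3$ of it. So on $\mathcal E$ an open test satisfies

$$\Theta\notin\mathcal L\quad\text{and}\quad|\langle\Theta,A\rangle-\tau|\le d^3\operatorname{dist}(\Theta,\mathcal L). \tag{4}$$

Given $A_1$ and the projection of $A_0$ onto a fixed $\mathcal L$, the variable $\langle\Theta,A\rangle$ is Gaussian with standard deviation $d^{4.5}\operatorname{dist}(\Theta,\mathcal L)$. Hence (4) has conditional probability at most $d^{-1.5}$.

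**Settling the tests with few rows.** For a set $R$ of rows, write $\mathcal L[R]=\mathcal L+\operatorname{span}(e_i:i\in R)\otimes\mathbb R^D$. Define $R_{\mathcal L}(y)$ by the following scan. Start with $R=\emptyset$ and go through the tests of $y$ in order. Whenever a test is open given $\mathcal L[R]$, add its row to $R$. At the end, no test of $y$ is open given $\mathcal L[R]$.

**Lemma 1.** *There is a list of at most $d^{12kd}$ subspaces, fixed by our conditioning, each spanned by $\mathcal L_S$ and at most $10kd$ further matrices, with the following property. Outside an event of probability $d^{-4kd}$, on $\mathcal E$ some $\mathcal L$ in the list has $|R_{\mathcal L}(y)|<T$ for every $y$.*

*Proof.* Start from $\mathcal L=\mathcal L_S$. As long as some $y$ has $|R_{\mathcal L}(y)|\ge T$, take the first $T$ tests found open in its scan and add their matrices to $\mathcal L$. Each added test is open given the span of $\mathcal L_S$ and all previously added matrices.

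One step has at most $|\mathcal Y|\binom{Td}{T}\le d^{1.1T}$ possible outcomes. By (4) and successive conditioning, a fixed sequence of $s$ outcomes occurs together with $\mathcal E$ with probability at most $d^{-1.5Ts}$. So the probability that $\mathcal E$ holds and the process makes $s=\lceil10kd/T\rceil$ steps is at most $d^{-0.4Ts}\le d^{-4kd}$.

Take the list of subspaces generated by sequences of fewer than $s$ outcomes. There are at most $2d^{11kd}$ of them, and each uses at most $10kd$ matrices. $\square$

**Confining the large Fourier coefficients.** For $Y\subseteq\mathcal Y$, let $\chi_Y(\omega)=\mathbb E_y[\mathbf 1_Y(y)e^{\mathrm i\langle y,AM\omega\rangle}]$.

**Lemma 2.** *Let $\mathcal L'$ be a fixed subspace spanned by $H\otimes\mathbb R^D$, where $\dim H\le3T$, and at most $10kd$ further matrices. Condition on $A_0$ and on the projection of $A_1$ onto $\mathcal L'$, and fix $Y\subseteq\mathcal Y$. With probability at least $1-d^{-20kd}$, some subspace $V$ of dimension less than $K$ satisfies*

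$$\mathbb E_{\omega\sim N(0,I_D)}\big[\,|\chi_Y(\omega)|\,\mathbf 1\{\operatorname{dist}(\omega,V)>d^{-1.5}\}\big]\le d^{-4cd}. \tag{5}$$

*Proof.* Under the conditioning, $A$ is a fixed matrix plus $d^2Z$, where $Z$ is standard Gaussian in $\mathcal L'^\perp$. Call $\Omega=(\omega_1,\dots,\omega_K)$ *spread* if each $\omega_t$ has norm at most $d$ and has distance more than $d^{-1.5}$ from the span of its predecessors. We claim that every spread $\Omega$ satisfies

$$\mathbb E_Z\prod_{t=1}^K|\chi_Y(\omega_t)|^2\le d^{-20cdK}. \tag{6}$$

Put $X=d^2ZM\Omega\in\mathbb R^{d'\times K}$, with columns $X_t$. Expand the product as an average over masks $y_t,y_t'$. Each term is a factor of modulus at most $1$ times $\mathbb E_Z\exp(\mathrm i\sum_t\langle y_t-y_t',X_t\rangle)$. This expectation is positive, because $X$ is a centered Gaussian. Replacing each factor by $1$ gives

$$\mathbb E_Z\prod_t|\chi_Y(\omega_t)|^2\le\mathbb E_Z\prod_{i,t}\kappa(X_{it}),\qquad\kappa(\theta)=\Big|\frac1Q\sum_{a=1}^Qe^{\mathrm ia\theta}\Big|^2\le1 .$$

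The Fourier coefficients of $\kappa$ lie in $[0,1/Q]$. So a Gaussian $g$ with any mean and variance at least $1/20$ has $\mathbb E\kappa(g)\le Q^{-1}\sum_{a\in\mathbb Z}e^{-a^2/40}\le13/Q$. It remains to find many entries of $X$ with this much conditional variance.

The singular values of $\Omega$ are at most $d^{1.5}$, and their product is at least $d^{-1.5K}$. Hence at least $K/7$ of them are at least $d^{-2}$. The same is true of $M\Omega$, since $M\succeq I$. Let $U$ be spanned by the corresponding left singular vectors of $M\Omega$. The map $Z\mapsto X$ shrinks no element of $(H^\perp\otimes U)\cap\mathcal L'^\perp$, and this space has dimension at least

$$(d'-3T)K/7-10kd\ge dK/20 .$$

So the covariance of $X$ has at least $dK/20$ eigenvalues that are at least $1$.

Now expose entries of $X$ one at a time, always choosing an entry of largest conditional variance. Conditional covariances are not random, so this order is fixed. Each exposure changes the covariance by rank at most one. While fewer than $dK/40$ entries are exposed, the trace is therefore at least $dK/40$. Since $X$ has at most $dK/2$ entries, the chosen entry has variance at least $1/20$. Thus

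$$\mathbb E_Z\prod_{i,t}\kappa(X_{it})\le(13/Q)^{dK/40}\le d^{-20cdK},$$

which proves (6).

Draw $\omega_1,\dots,\omega_K$ independently from $N(0,I_D)$. By (6) and Markov's inequality, with probability at least $1-d^{-10cdK}=1-d^{-20kd}$ over $Z$,

$$\mathbb E_\Omega\Big[\mathbf 1\{\Omega\text{ is spread}\}\prod_t|\chi_Y(\omega_t)|^2\Big]<d^{-10cdK}.$$

In that case, some $V$ of dimension less than $K$ has

$$\mathbb E_\omega\big[|\chi_Y(\omega)|^2\,\mathbf 1\{\|\omega\|\le d,\ \operatorname{dist}(\omega,V)>d^{-1.5}\}\big]<d^{-10cd}.$$

Otherwise, integrating out $\omega_K,\dots,\omega_1$ in turn would contradict the previous display. By Cauchy–Schwarz, the left side of (5) is at most $d^{-5cd}+d^{-d}\le d^{-4cd}$. $\square$

**Concluding the proof.** Fix $S$, a subspace $\mathcal L$ in its list, a set $R$ of fewer than $T$ rows, and a label $u$. Let $Y(S,\mathcal L,R,u)$ consist of the masks $y$ such that:

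- the simulated run reads all of $S$ and outputs $u$;
- $R_{\mathcal L}(y)=R$;
- every candidate given $\mathcal L[R]$ passes all tests of $y$.

This set is determined by $A_0$ and the projection of $A_1$ onto $\mathcal L[R]$. Indeed, these data let us follow the scan until it ends or asks for a row outside $R$. So Lemma 2 applies with $\mathcal L'=\mathcal L[R]$.

There are at most $4^{d'}(3d)^D\le d^{cd}$ triples $(S,R,u)$. The total failure probability of all uses of Lemmas 1 and 2 is therefore at most

$$2^dd^{-4kd}+d^{cd+12kd-20kd}\le d^{-3kd}.$$

Assume that none fails and that $\mathcal E$ holds. For each $S$, take the $\mathcal L$ supplied by Lemma 1. Since $A$ is a candidate and the scan leaves no test open, $Y(S,\mathcal L,R,u)$ is exactly the set of masks with $R_{\mathcal L}(y)=R$ whose true run reads the set $S$ and outputs $u$. The nonempty sets of this form partition $\mathcal Y$ and satisfy item 1.

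For item 2, let $V_Y$ be given by Lemma 2. The Fourier transform of $f$ is at most $e^{-\|\omega\|^2/2}$ in modulus, so Fourier inversion gives

$$\Big|\sum_j\psi_jh(z+j\xi)\Big|\le\mathbb E_{\omega\sim N(0,I_D)}\big[\,|\chi_Y(\omega)|\,|\psi(\langle\omega,\xi\rangle)|\,\big].$$

If $\operatorname{dist}(\omega,V_Y)\le d^{-1.5}$, then $|\langle\omega,\xi\rangle|\le d^{-1.5}\|\xi\|$, and we use $|\chi_Y|\le1$. For the remaining $\omega$ we use (5) and $|\psi|\le\sum_j|\psi_j|$. This proves (1). $\square$

## 4 Lower Bound for Deterministic Algorithms

**Theorem 1.** *There is a constant $C$ such that the following holds for all large $d$. Let $m\in[d\log d,\ d^2/\log d]$ and $n\le\frac1{C\log d}\min\{d^{1.6},d^{8/3}/m^{2/3}\}$. For every deterministic $(m,n)$-algorithm, there are a $1$-Lipschitz convex function and a first order oracle on which its output has suboptimality more than $d^{-6}$.*

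Proposition 1 lets us choose the rows that the algorithm will read in a round before we choose that round's Nemirovski direction. We then take the direction orthogonal to everything those rows allow it to reach. Section 5 does not depend on this section.

### 4.1 Proof of Theorem 1

**Hard instance.** By giving the algorithm more memory, we may assume $m\ge d^{1.6}$. Set

$$L=\lfloor d^2/m\rfloor,\qquad N=\lfloor(m/d)^{1/3}/\log d\rfloor .$$

Then $NL\le\min\{k,d^{0.6}\}$, $N^3L\le d/\log^3d$ and $LK=o(d)$. For large $C$ we also have $n+1\le NLT$. Divide the run into $NL$ rounds of $T$ queries, and divide the rounds into $N$ consecutive groups of $L$.

Put $\gamma=16\sqrt{\log d/D}$ and $\beta_s=\gamma\lceil s/L\rceil+sd^{-0.95}$. The bounds above give $\beta_{NL}=o(1/\sqrt{NL})$. For a vector $z\in\mathbb Z^D$ with $\|z\|\le d^7$ and masks $y_1,\dots,y_{NL}$, all chosen below, define

$$\ell_s(w)=d^{-1.5}\big(\langle z,p\rangle-d^5\langle y_s,q\rangle\big)=d^{-1.5}\big(\langle z-A^\top y_s,p\rangle+\langle y_s,r(w)\rangle\big),$$

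$$F(w)=\max\Big\{\max_{s\le NL}\{\ell_s(w)-\beta_s\},\ \ d^{0.6}\|r(w)\|_\infty-1\Big\}.$$

The oracle uses the first term that attains the maximum, and evaluates the barrier by the row query $(p,d^5q)$.

**Resisting oracle.** In round $s$ we answer with the pieces after $\ell_s$ deleted. Given $s$, $z$, $y_{<s}$ and the memory state at its start, round $s$ is a strategy with input $y_s$, no side vectors and a constant label. There are at most $d^{cd}$ choices of $z$. So the number of these strategies is at most

$$NL\cdot d^{cd}\cdot|\mathcal Y|^{NL}\cdot2d^{kd}\le d^{2kd}.$$

The next lemma is a form of the counting arguments in [MSSV22, CP23].

**Lemma 3.** *Fix a strategy without side vectors. With probability at least $1-d^{-3kd}$, every set $S$ of at most $T$ rows has a subspace $U_S$ of dimension less than $K$ with the following property. In any run that reads exactly $S$, every query with $\|Ap-\eta\|_\infty\le1$ has $\operatorname{dist}(p,U_S)\le1/d$.*

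*Proof.* Condition on the rows in $S$. The simulation in Section 3.1 places the queries of these runs in a fixed list of size $T|\mathcal Y|\le d^{d/100}$. If $U_S$ does not exist, we can greedily choose $K$ queries from the list, all with $\|Ap-\eta\|_\infty\le1$, such that each $p$ is more than $1/d$ from the span of the earlier ones.

The entries of $A$ are independent Gaussians of variance at least $d^9$. So for a fixed choice, each of the at least $0.4d$ other rows meets its $K$ constraints with probability at most $d^{-3K}$. The union bound gives $2^d(d^{d/100}d^{-1.2d})^K\le d^{-3kd}$. $\square$

Fix $A_0,A_1$ such that $\mathcal E$ holds and the conclusions of Lemma 3 and Proposition 1 (with $M=I$) hold for all of our strategies. By pigeonhole, choose $z$ to be the coordinatewise rounding of $A^\top y$ for at least a $d^{-cd}$ fraction of the masks.

**Choosing the masks.** Suppose the rounds before $s$ have been played. Some cell $Y$ of the strategy for round $s$ contains at least $d^{-2cd}|\mathcal Y|$ masks whose rounding is $z$. Taking $f=\phi_1$, we get

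$$h(z)\ge d^{-2cd}(2\pi)^{-D/2}e^{-D/8}\ge3^{-D}d^{-2cd}.$$

Let $U^{(s)}$ be the subspace from Lemma 3 for the set of rows read on $Y$. Choose a unit vector $v_s$ such that:

- $v_s$ is orthogonal to $V_Y$, to $v_1,\dots,v_{s-1}$, and to $U^{(s')}$ for every $s'\le s$ in the group of $s$;
- $|\langle v_s,p\rangle|\le\gamma/4$ for every query in an earlier round.

The first condition leaves at least $D-K-NL-LK\ge D/2$ dimensions. A random unit vector in that space violates the second condition with probability at most $NLT\cdot2d^{-4}<1$. So $v_s$ exists.

Apply (1) with $\xi=\sqrt d\,v_s$ and, writing $\zeta=e^{-\mathrm i\theta}$, with

$$\psi(\theta)=\sum_{l<d}\binom{2d}l\zeta^l(1-\zeta)^{2d-l}=1-\sum_{l\ge d}\binom{2d}l\zeta^l(1-\zeta)^{2d-l}.$$

The first form shows that $|\psi(\theta)|\le(4/d)^d$ for $|\theta|\le1/d$. The second shows that $1-\psi$ is a combination of $\zeta^d,\dots,\zeta^{2d}$ whose coefficients have absolute sum at most $9^d$. Therefore

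$$3^{-D}d^{-2cd}\le h(z)\le9^d\max_{d\le j\le2d}h(z-j\xi)+(4/d)^d+(9^d+1)d^{-4cd}.$$

For large $d$, the maximum must be at least $d^{-3cd}$. So some $y_s\in Y$ and some $j\in[d,2d]$ have $\phi_1(z-j\xi-A^\top y_s)\ge d^{-3cd}$, which implies $\|z-j\xi-A^\top y_s\|\le d^{0.51}$. We play round $s$ with this mask. With $\lambda_s=j/d\in[1,2]$, every $w$ in the unit ball satisfies

$$|\ell_s(w)-\lambda_s\langle v_s,p\rangle|\le d^{-0.99}+d^{-0.49}\|r(w)\|_\infty . \tag{7}$$

**The resisting oracle is consistent.** Let $w$ be a query in round $s$. If $\|r(w)\|_\infty>d^{-0.5}$, then by (7) the barrier term is positive and exceeds every piece.

Otherwise $\operatorname{dist}(p,U^{(s)})\le1/d$. By (7), we then have $|\ell_{s'}(w)|\le d^{-0.98}$ for $s'\ge s$ in the same group, and $|\ell_{s'}(w)|\le\gamma/2+d^{-0.98}$ for $s'$ in a later group. By the choice of offsets, piece $s$ strictly exceeds every later piece.

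In both cases the resisting answer is the true answer, and $F(w)\ge-\beta_{NL}-d^{-0.98}$.

**Finishing the proof.** The vectors $v_s$ are orthonormal. Put $p^*=-\frac1{3\sqrt{NL}}\sum_sv_s$. Then $\|w_{p^*}\|\le1$, and (7) gives $F(w_{p^*})\le-\frac1{3\sqrt{NL}}+d^{-0.99}$. Every query, including the output, therefore has suboptimality at least $\frac1{4\sqrt{NL}}\ge d^{-0.3}/4$. The function $F$ is convex and $3d^{5.6}$-Lipschitz. Dividing $F$ and all answers by $3d^{5.6}$ proves the theorem. $\square$

## 5 Lower Bound for Randomized Algorithms

**Theorem 2.** *There is a constant $C$ such that the following holds for all large $d$. Let $m\in[d\log d,\ d^2/\log d]$ and $n\le d^2/(C\sqrt m)$. For every randomized $(m,n)$-algorithm, there are a $1$-Lipschitz convex function and a first order oracle on which its output has suboptimality more than $d^{-7}$ with probability at least $1-1/d$.*

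We give each Nemirovski vector its own block of coordinates and its own wall. Proposition 2 then shows that no query correlates with the vector of the current round.

### 5.1 Proof of Theorem 2

**Hard instance.** Let $N=\lfloor\sqrt D/(20\sigma)\rfloor=\Theta(d/\sqrt m)$. For large $C$ we have $n+1\le NT$, and we divide the run into $N$ rounds of $T$ queries.

Choose $N$ disjoint blocks of $b=\lfloor D/N\rfloor\ge200N\sigma^2$ coordinates of $\mathbb R^D$. Let $P_i$ project onto block $i$, and put $M_i=P_i+d^2(I-P_i)$. For $i\le N$, independently draw $x_i\sim N(0,I_D)$ and a uniform mask $y_i$. Set $z_i=x_i+M_iA^\top y_i$, and define

$$\ell_i(w)=\langle M_i^{-1}z_i,p\rangle-d^5\langle y_i,q\rangle=\langle M_i^{-1}x_i,p\rangle+\langle y_i,r(w)\rangle,$$

$$W_i(p)=\max\{\langle v,p\rangle:\ v=P_iv,\ \|v\|\le1,\ |\langle v,x_i\rangle|\le\sigma\}.$$

The objective is the convex function

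$$F(w)=\max\Big\{\underbrace{\max_{i\le N}\big\{1-\tfrac i{2N}-\ell_i(w)\big\}}_{\text{Nemirovski}},\ \underbrace{20Nd^{1.01}\|r(w)\|_\infty}_{\text{barrier}},\ \underbrace{20N\sigma\max_{i\le N}W_i(p)}_{\text{wall}}\Big\}.$$

The oracle uses the first term that attains the maximum. It evaluates the barrier by a row query, and takes the maximizer $v$ of least norm as the subgradient of $W_i$.

Call the instance *regular* if $\mathcal E$ holds and, for every $i$, $\|x_i\|\le d$ and $\|P_ix_i\|^2\ge b/2$. This has probability at least $1/2$. A regular instance is $d^{6.6}$-Lipschitz, and on the unit ball it satisfies

$$|\ell_i(w)-\langle x_i,P_ip\rangle|\le d^{1.01}\|r(w)\|_\infty+1/d . \tag{8}$$

**Lemma 4.** *A regular instance has $\min_{\|w\|\le1}F(w)\le1/5$.*

*Proof.* Put $p^*=\sum_iP_ix_i/\|P_ix_i\|^2$. Then $\|w_{p^*}\|\le3\sqrt{2N/b}\le1$, and the barrier vanishes at $w_{p^*}$. By (8), each Nemirovski piece is at most $1/d$ there. Finally, $W_i(p^*)\le\sigma/\|P_ix_i\|^2\le2\sigma/b$, so the wall is at most $40N\sigma^2/b\le1/5$. $\square$

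**Resisting oracle.** In round $j$ we delete the Nemirovski pieces with $i>j$. For $i\ge j$ we also drop the constraint involving $x_i$ from $W_i$, which turns $W_i(p)$ into $\|P_ip\|$. Call a query in round $j$ *blind* if

$$|\langle x_i,P_ip\rangle|\le\sigma\|P_ip\|\qquad\text{for all }i\ge j. \tag{9}$$

**Lemma 5.** *In the run with the resisting oracle, all queries are blind with probability at least $1-d^{-3}$.*

*Proof.* Fix the algorithm's seed, a round $j$, and a query position in that round. Condition on $(x_i,y_i)_{i<j}$. For $i>j$, the query is independent of $x_i$. So the inequality in (9) fails with probability at most $2e^{-\sigma^2/2}\le d^{-5}$.

Now consider $i=j$. The memory state at the start of the round is a function of $A$ alone. Each answer in the round can be computed from $y_j$, $z_j$, the vectors $A^\top y_1,\dots,A^\top y_{j-1}$, and one row query. A player in Proposition 2, with $M=M_j$, can therefore simulate the round and output $P_jp/\|P_jp\|$ (or any unit vector if $P_jp=0$). So the failure probability is again at most $d^{-5}$.

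A union bound over the at most $N^2T\le d^2$ cases finishes the proof. $\square$

**Lemma 6.** *On a regular instance, a blind query $w$ receives the true oracle's answer and has $F(w)\ge1/4$.*

*Proof.* Let $w$ be blind in round $j$. For $i\ge j$, the least-norm maximizer in the relaxed $W_i$ is $P_ip/\|P_ip\|$, or $0$ if $P_ip=0$. By (9), it satisfies the dropped constraint. So both oracles use the same value and subgradient for every wall.

Let $\Phi$ be the larger of the barrier and wall terms at $w$. By (8) and (9),

$$|\ell_i(w)|\le\frac{\Phi}{10N}+\frac1d\qquad\text{for all }i\ge j.$$

If $\Phi>2$, every deleted piece is less than $\Phi$, and $F(w)>2$. If $\Phi\le2$, the right side is less than $1/(4N)$. Then piece $j$ strictly exceeds every deleted piece, and it is at least $1/4$. In both cases no deleted piece attains the maximum. $\square$

**Concluding the proof.** By Lemma 5 and averaging, there is a regular instance on which all queries of the resisting run are blind with probability at least $1-2d^{-3}$ over the seed. When this happens, Lemma 6 and induction show that the resisting run is the true run and that $F(\hat w)\ge1/4$. By Lemma 4, the suboptimality is at least $1/20$. After dividing $F$ and all answers by $d^{6.6}$, the function is $1$-Lipschitz and the suboptimality is at least $d^{-6.6}/20>d^{-7}$. $\square$
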